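# Gauss–Seidel smoothing in aggregation-based two-grid methods for convection-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plain aggregation two-grid methods, with exact coarse solution, for M-matrices that have nonnegative row and column sums and a positive definite symmetric part. Notay bounded the eigenvalues of a simplified scheme, with one damped Jacobi step, in terms of a local quality measure $K$ of the aggregates. The scheme used in practice, with a forward and a backward Gauss–Seidel sweep, remained outside this theory. Under the same assumptions, and for every ordering of the unknowns, we prove that GMRES preconditioned with this scheme converges at a rate bounded in terms of $K$ alone. The estimate compares the residual with the initial error in diagonally weighted norms. The worst-case number of iterations per digit is $\exp(K^{1/2+o(1)})$. Conjugate gradients on suitable normal equations reduce the energy norm of the error by a factor $\varepsilon$ in $O(K^3\log(K/\varepsilon))$ steps. For damped Jacobi smoothing, we replace $K$ in Notay's rate by a local measure that is never larger and that accounts for the nonsymmetry.

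## 1. Introduction

Upwind discretizations of the convection-diffusion equation
$$-\nu\Delta u+\mathbf v\cdot\operatorname{grad}u=f\tag{1.1}$$
lead to large, sparse, nonsymmetric linear systems
$$A\mathbf x=\mathbf b .\tag{1.2}$$
The matrix is an M-matrix with nonnegative row sums. If $\mathbf v$ is divergence free, its column sums are nonnegative too, exactly or up to a discretization error.

Multigrid methods based on plain aggregation are well suited to such systems. In the symmetric case, Napov and Notay [7, 8] showed that convergence is controlled by a quality measure that can be enforced one aggregate at a time. Notay [10, Theorem 3.4], building on [9], extended this to nonsymmetric M-matrices with nonnegative row and column sums. He pointed out three restrictions: the theorem treats two grids, it bounds only eigenvalues, and it allows only one damped Jacobi step. His solver instead uses a forward Gauss–Seidel sweep before the coarse grid correction and a backward sweep after it. That scheme was assessed by experiments.

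Several norm-based theories have appeared since. Notay [11] extended the algebraic two-grid analysis to the field of values. Manteuffel and Southworth [4] prove two-grid and W-cycle convergence under approximation and stability assumptions, with sufficiently many smoothing steps. Xu [16] gives a convergence identity for a symmetric positive definite smoother and a prolongation adapted to it. Nabben and Rooch [6] allow general smoothers, provided that these contract in a norm in which the coarse grid correction is orthogonal. To our knowledge, no existing result derives a bound for Gauss–Seidel smoothing from the quality of the aggregates in the nonsymmetric case. Related schemes can diverge, as is known for coarse-mesh rebalancing [1] and for aggregation of Markov chains [5].

Here we analyze the Gauss–Seidel scheme under the assumptions of [10], with quality bound $K\ge1$. The results are as follows.

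* For every ordering, the eigenvalues are bounded and stay away from the closed negative real axis. GMRES satisfies a norm estimate with at most $\exp(C\sqrt K(1+\log K))$ iterations per digit. A method based on normal equations needs a number of iterations polynomial in $K$ (Theorem 3.5).
* For large $K$, some admissible matrices and aggregates force GMRES to take $\exp(c\sqrt K)$ iterations per digit, and no damping makes the stationary iteration uniformly convergent (section 4). For orderings whose parameter $\eta$, defined in section 2, is at least $1/2$, the logarithm disappears and the order $\exp(\Theta(\sqrt K))$ is exact.
* For damped Jacobi smoothing, the rate in [10] holds with a sharper local measure (Theorem 3.6).

The main tool is a sum-of-squares formula for the symmetric Gauss–Seidel preconditioner of a nonsymmetric matrix. We keep the two-grid restriction and the assumption on the column sums. Constants are not optimized, and the bounds are not intended to predict iteration counts for the small values of $K$ used in practice.

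Section 2 states the matrix properties. Section 3 contains the convergence analysis, section 4 the worst-case examples, and section 5 the conclusions. Two lemmas on polynomials are proved in Appendix A.

## 2. Matrix properties and orderings

Throughout, $A=(a_{ij})$ is a real $n\times n$ matrix such that
$$a_{ij}\le0\ \ (i\ne j),\qquad \rho:=A\mathbf 1\ge0,\qquad \gamma:=A^T\mathbf 1\ge0,\qquad A+A^T\text{ is positive definite}.\tag{2.1}$$
Write $A=D-L-U$, with $D$ diagonal and $L,U\ge0$ strictly lower and upper triangular. Put $w_{ij}=(L+U)_{ij}$. We use the norms $\|v\|_D^2=v^TDv$, $\|r\|_*^2=r^TD^{-1}r$, and
$$\|v\|_A^2=v^TAv=\tfrac12\sum_{i,j}w_{ij}(v_i-v_j)^2+\tfrac12\sum_i(\rho_i+\gamma_i)v_i^2 .\tag{2.2}$$

The ordering enters our bounds through one number. Let $l_k=(L\mathbf 1)_k$ and $u_k=(U^T\mathbf 1)_k$. Both lie in $[0,a_{kk}]$ by (2.1). Set
$$\eta_k=1-\frac{l_k+u_k}{2a_{kk}},\qquad \eta=\min_k\eta_k\in[0,1].\tag{2.3}$$

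For example, take the five-point upwind scheme for (1.1) in lexicographic order. At an interior point $k$ with western and southern neighbors $W$ and $S$,
$$\eta_k=\frac12+\frac{v_x^-(k)-v_x^-(W)+v_y^-(k)-v_y^-(S)}{2h\,a_{kk}},\qquad t^-=\max(-t,0).$$
Thus $\eta_k=1/2$ for constant flow in any direction, whereas a red-black ordering of that problem has $\eta=0$. The case $\eta=0$ is allowed everywhere below, with $1/0=\infty$.

## 3. Two-grid analysis

### 3.1. General setting

Let $G_0,G_1,\dots,G_{n_c}$ partition the unknowns. The sets $G_1,\dots,G_{n_c}$ are the nonempty aggregates, and $G_0$ holds the unknowns without a coarse representative. Define the $n\times n_c$ matrix $P$ by $P_{ij}=1$ if $i\in G_j$ and $P_{ij}=0$ otherwise. The coarse grid correction is the projector
$$\Pi=I-P(P^TAP)^{-1}P^TA,\qquad\text{with range }\ \mathcal V=\{v:P^TAv=0\}.$$

For an aggregate $G$, put
$$\mathcal E_G(v)=\tfrac12\sum_{i,j\in G}w_{ij}(v_i-v_j)^2+\tfrac12\sum_{i\in G}(\rho_i+\gamma_i)v_i^2 .$$
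We say that the partitioning has *quality* $K\ge1$ if
$$a_{ii}\le\tfrac K2(\rho_i+\gamma_i)\quad\text{for all } i\in G_0,\tag{3.1}$$
$$\min_{c\in\mathbb R}\sum_{i\in G}a_{ii}(v_i-c)^2\le K\,\mathcal E_G(v)\quad\text{for all $v$ and all aggregates }G.\tag{3.2}$$
These are conditions (3.13) and (3.14) of [10], with $K=\omega\bar\kappa_{TG}$, in the form enforced by the aggregation algorithm given there. They are assumed throughout section 3.

The forward and backward sweeps have iteration matrices $S_f=I-(D-L)^{-1}A$ and $S_b=I-(D-U)^{-1}A$. The preconditioner $B$, denoted $B_{TGS}$ in [10], is defined by
$$I-B^{-1}A=S_b\,\Pi\,S_f .\tag{3.3}$$
One has $S_fS_b=I-X^{-1}A$, where
$$X=(D-U)D^{-1}(D-L)=A+UD^{-1}L .$$
Following the idea of the reduction in [9], we consider
$$F=\Pi X^{-1}A\big|_{\mathcal V}:\ \mathcal V\to\mathcal V .$$
The nonzero eigenvalues of $S_b\Pi S_f$ and $\Pi S_fS_b$ coincide. Hence every eigenvalue $\lambda\neq1$ of $B^{-1}A$ is an eigenvalue of $F$. Moreover,
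$$B^{-1}A\,S_bv=S_bFv\qquad(v\in\mathcal V).\tag{3.4}$$

### 3.2. Summary of previous results

Let $|v|=\min_y\|v-Py\|_D$. The next lemma collects what we need from [7, 10], with some immediate consequences.

**Lemma 3.1.** *For all $v\in\mathbb R^n$:*

1. $\|Av\|_*^2\le2\|v\|_A^2$.
2. $|v|^2\le K\|v\|_A^2$. *Hence $|r^Tv|\le\sqrt K\,\|r\|_*\|v\|_A$ whenever $P^Tr=0$.*
3. $\|\Pi v\|_A\le\sqrt{2K}\,\|v\|_A$ *and* $\|A\Pi v\|_*\le2\sqrt K\,\|v\|_A$. *If $v\in\mathcal V$, then $\|v\|_A\le\sqrt K\,\|Av\|_*$.*

*Proof.* (1) Apply the Cauchy–Schwarz inequality to $(Av)_i=\sum_jw_{ij}(v_i-v_j)+\rho_iv_i$, where the weights sum to $a_{ii}$, and use (2.2).

(2) Sum (3.1), multiplied by $v_i^2$, and (3.2). For the second claim, use $r^Tv=r^T(v-Py)$.

(3) Since $P^TA\Pi v=0$, we have $\|\Pi v\|_A^2=v^TA\Pi v\le\sqrt K\|A\Pi v\|_*\|v\|_A$. All three bounds follow from this and (1). ∎

### 3.3. Analysis

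We first estimate the two sweeps separately.

**Lemma 3.2.** *One has $\|S_fe\|_A\le2\|e\|_D$ for all $e$, and $\|AS_bv\|_*\le2\sqrt K\,\|Av\|_*$ for all $v\in\mathcal V$.*

*Proof.* Let $(E,N)$ be $(L,U)$ or $(U,L)$, and let $M=D-E=A+N$. By (2.2),
$$2z^TMz=\sum E_{ij}(z_i-z_j)^2+\sum N_{ij}(z_i^2+z_j^2)+\sum(\rho_i+\gamma_i)z_i^2 .$$
Thus $2z^TMz$ is at least $\|z\|_A^2$. By the Cauchy–Schwarz inequality, it is also at least $\|Nz\|_*^2$ and at least $\|N^Tz\|_*^2$.

For $M=D-L$ and $z=S_fe=M^{-1}Ue$, we get $z^TMz=(U^Tz)^Te\le(2z^TMz)^{1/2}\|e\|_D$. This gives the first bound.

For $M=D-U$ and $z=M^{-1}Av$, Lemma 3.1(2) gives $z^TMz=z^TAv\le(2Kz^TMz)^{1/2}\|Av\|_*$. Since $AS_bv=Lz$, the second bound follows. ∎

The next lemma is the key step. Its third part uses the local condition (3.2) itself. Section 4 shows that Lemma 3.1(2) would not suffice.

**Lemma 3.3.** *Let $z\in\mathbb R^n$, $r=Xz$, and $\varphi=z^TXz$.*

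1. $\varphi\ge\eta\|z\|_A^2$ *and* $\varphi\ge\frac\eta2\|r\|_*^2$. *In particular, $\varphi\ge0$.*
2. $\|z\|_A^2\le10\varphi+3\|r\|_*^2$.
3. *If $P^Tr=0$ and $v-z\in\operatorname{range}(P)$, then $\|r\|_*^2\le56K\varphi+16K\|v\|_A^2$.*

*Proof.* For a node $k$, write $d=a_{kk}$, $l=l_k$, $u=u_k$. Define the following quantities, whose index $k$ is usually omitted:
$$\alpha=\frac{(Lz)_k}{l},\quad \beta=\frac{(U^Tz)_k}{u},\quad x=z_k-\alpha,\quad y=z_k-\beta,\quad p=lx,\quad q=uy,$$
$$\Delta=\sum_jL_{kj}(z_j-\alpha)^2+\sum_jU_{jk}(z_j-\beta)^2+(\rho_k+\gamma_k)z_k^2 .$$
We take $\alpha=z_k$ if $l=0$, and $\beta=z_k$ if $u=0$. By (2.2) and $X=A+UD^{-1}L$,
$$2\|z\|_A^2=\sum_k(\Delta+lx^2+uy^2),\qquad \varphi=\|z\|_A^2+\sum_k\frac{lu\,\alpha\beta}{d}.\tag{3.5}$$
Insert the identities $4\alpha\beta=(\alpha+\beta)^2-(x-y)^2$ and $lu(x-y)^2=(l+u)(lx^2+uy^2)-(p+q)^2$. This gives the sum of squares
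$$2\varphi=\sum_k\Phi_k,\qquad \Phi_k=\Delta+\eta_k(lx^2+uy^2)+\frac{(p+q)^2+lu(\alpha+\beta)^2}{2d}.\tag{3.6}$$

Next we compare $r$ with the vector $\mathbf p=(p_k)$. With $g=D^{-1}Lz$, we have $r=Az+Ug$, that is,
$$r_k-p_k=\sum_jU_{kj}(z_k-z_j+g_j)+\rho_kz_k .$$
The weights sum to $d-l$, so
$$(r_k-p_k)^2\le(d-l)\tau_k,\qquad \tau_k=\sum_jU_{kj}(z_k-z_j+g_j)^2+\rho_kz_k^2.\tag{3.7}$$
Grouping the terms by columns of $U$ yields $\sum_k\tau_k\le\sum_k\big(\Delta+u(g_k-y)^2\big)$. If $u>0$, then $g_k=l\alpha/d$ and $2\alpha=(\alpha+\beta)+y-x$ give
$$g_k-y=\frac l{2d}(\alpha+\beta)-\frac u{2d}\,\frac{p+q}u-\eta_ky .$$
The weights $l/2d$, $u/2d$, $\eta_k$ sum to one. By convexity, $\Delta+u(g_k-y)^2\le\Phi_k-\eta_klx^2$, and this also holds when $u=0$. Therefore
$$\sum_k(\tau_k+\eta_klx^2)\le2\varphi,\qquad\|r-\mathbf p\|_*^2\le2\varphi.\tag{3.8}$$

(1) The first inequality follows from (3.5) and (3.6). For the second, (3.7) and the Cauchy–Schwarz inequality give $r_k^2/d\le lx^2+\tau_k$. Multiply by $\eta$, sum, and use (3.8).

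(2) Since $(1-l/d)+(1-u/d)=2\eta_k$ and $q^2\le2(p+q)^2+2p^2$,
$$\Delta+lx^2+uy^2\le\Delta+2\eta_k(lx^2+uy^2)+\frac{p^2+q^2}d\le4\Phi_k+\frac{3p^2}d .$$
Summing and using (3.8), we get $2\|z\|_A^2\le8\varphi+3\|\mathbf p\|_*^2\le20\varphi+6\|r\|_*^2$.

(3) For $k$ in an aggregate $G$, put $\vartheta_k=1-a_{kk}/d_G$, where $d_G=\sum_{j\in G}a_{jj}$. For $k\in G_0$, put $\vartheta_k=1$. The entries of $r$ sum to zero on each aggregate, so
$$\sum_{k\in G}r_k^2\le\tfrac12\Big(\sum_{k\in G}|r_k|\Big)^2\le\tfrac12d_G\sum_{k\in G}\frac{r_k^2}{a_{kk}} .$$
With (3.8), this implies
$$\|r\|_*^2\le2\sum_k\vartheta_k\frac{r_k^2}d\le4\sum_k\vartheta_k\frac{p^2}d+8\varphi.\tag{3.9}$$

Write $j\sim k$ if $j$ and $k$ belong to the same aggregate. Use (3.2) with the $k$th unit vector, or (3.1) if $k\in G_0$, to obtain
$$\frac{\vartheta_kd}K\le\frac{\rho_k+\gamma_k}2+\frac12\sum_{j\sim k}(w_{kj}+w_{jk})\le\eta_kd+\frac12\sum_{j\sim k}(L_{kj}+U_{jk}).$$
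The second inequality holds because $2\eta_kd=\rho_k+\gamma_k+\sum_j(U_{kj}+L_{jk})$.

The number $\mu_k=\min(p^2,q^2)/d$ satisfies both $\mu_k\le\frac12(lx^2+uy^2)$ and $\mu_k\le d\min(x^2,y^2)$. Hence
$$\frac{\vartheta_k\mu_k}K\le\frac{\eta_k}2(lx^2+uy^2)+\frac12\sum_{j\sim k}(L_{kj}x^2+U_{jk}y^2)\le\Phi_k+\sum_{j\sim k}(L_{kj}+U_{jk})(v_k-v_j)^2 .$$
In the last step we used $x^2\le2(z_k-z_j)^2+2(z_j-\alpha)^2$, the analogous bound for $y^2$, and $z_k-z_j=v_k-v_j$ for $j\sim k$. It follows that $\sum_k\vartheta_k\mu_k\le2K(\varphi+\|v\|_A^2)$.

Finally, $p^2\le2q^2+2(p+q)^2$ shows that $p^2/d\le2\mu_k+4\Phi_k$. Substitution in (3.9) gives
$$\|r\|_*^2\le(16K+40)\varphi+16K\|v\|_A^2 .\qquad∎$$

We now bound $F$ and its resolvent on the negative real axis. Set
$$\lambda_-=\max\Big(\frac1{57K^2},\frac\eta{2K}\Big),\qquad\lambda_+=\min\Big(22K,\frac{2K}\eta\Big).\tag{3.10}$$

**Lemma 3.4.** *For $v\in\mathcal V$, let $\varphi(v)=(Av)^TX^{-1}Av$.*

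1. *One has $\lambda_-\|Av\|_*\le\|AFv\|_*\le\lambda_+\|Av\|_*$ and $\|F^{-1}\|_A\le57K^2$.*
2. *For $t>0$, $\ \|(F+t)^{-1}\|_A\le\min\big(\sqrt{2K}/t,\ \sqrt{K/(2\eta t)}\big)$.*
3. *The formula $\|v\|_\sharp^2=\varphi(v)+\|Av\|_*^2$ defines a norm on $\mathcal V$, with $\|Av\|_*\le\|v\|_\sharp\le\sqrt{12K}\,\|Av\|_*$. For $t\ge4$,*
$$\|(F+t)^{-1}\|_\sharp\le t^{-1}+\sqrt{10K}\,t^{-3/2}.$$

*Proof.* Let $r=Av$ and $z=X^{-1}r$. Then $P^Tr=0$, $Fv=\Pi z$, and $\varphi:=\varphi(v)=r^Tz=r^TFv$. By Lemma 3.1,
$$\varphi\le\sqrt K\|r\|_*\|z\|_A,\qquad\varphi\le\sqrt K\|r\|_*\|Fv\|_A\le K\|r\|_*\|AFv\|_* .\tag{3.11}$$

(1) The first inequality in (3.11) and Lemma 3.3(1),(2) give
$$\|z\|_A\le\min(11,1/\eta)\sqrt K\,\|r\|_* .\tag{3.12}$$
The upper bound follows from $\|A\Pi z\|_*\le2\sqrt K\|z\|_A$. The lower bound $\eta/(2K)$ follows from (3.11) and Lemma 3.3(1). By Lemma 3.3(3),
$$\|r\|_*^2\le56K^{3/2}\|r\|_*\|Fv\|_A+16K\|Fv\|_A^2,$$
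so $\|r\|_*\le57K^{3/2}\|Fv\|_A$. Lemma 3.1(3) now gives the remaining two bounds.

(2) If $f=(F+t)v$, then
$$\varphi+t\|v\|_A^2=r^Tf\le\sqrt K\|r\|_*\|f\|_A .$$
Using $\varphi\ge0$ and $\|r\|_*\le\sqrt2\|v\|_A$ gives invertibility and the first bound. Using $\varphi\ge\frac\eta2\|r\|_*^2$ gives $t\|v\|_A^2\le K\|f\|_A^2/(2\eta)$.

(3) The quadratic form $\varphi$ is nonnegative, and $\varphi\le11K\|r\|_*^2$ by (3.11) and (3.12). This proves the first assertion.

For $f\in\mathcal V$, let $y=F(F+t)^{-1}f$, so that $(F+t)y=Ff$. Lemma 3.3(2) gives $\|X^{-1}Af\|_A\le\sqrt{10}\,\|f\|_\sharp$. Hence
$$\varphi(y)+\tfrac t2\|Ay\|_*^2\le\varphi(y)+t\|y\|_A^2=(Ay)^TX^{-1}Af\le\sqrt{10K}\,\|Ay\|_*\|f\|_\sharp\le\tfrac t4\|Ay\|_*^2+\tfrac{10K}t\|f\|_\sharp^2 .$$
For $t\ge4$ we obtain $\|y\|_\sharp\le\sqrt{10K/t}\,\|f\|_\sharp$. It remains to note that $(F+t)^{-1}f=(f-y)/t$. ∎

We consider two Krylov methods; see [14] for both. Their errors and residuals are denoted $e_k=\mathbf x-\mathbf x_k$ and $r_k=Ae_k$.

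*GMRES* is used without restart, is right preconditioned with $B$, and minimizes $\|r_k\|_*$. This is ordinary GMRES for the symmetrically scaled system with matrix $D^{-1/2}AD^{-1/2}$.

*CGNR* starts with one coarse grid correction of $\mathbf x_0$. This gives $\tilde{\mathbf x}$, with residual $\tilde r=A\Pi e_0\in\ker P^T$. Conjugate gradients are then applied, from $y_0=0$, to the normal equations of $A\Pi X^{-1}y=\tilde r$ in the space $(\ker P^T,\|\cdot\|_*)$. The iterates are $\mathbf x_k=\tilde{\mathbf x}+\Pi X^{-1}y_k$ for $k\ge1$. A step uses the two sweeps, one coarse grid correction, their transposes, and the orthogonal projector $I-DP(P^TDP)^{-1}P^T$ onto $\ker P^T$.

**Theorem 3.5.** *Let $A$ satisfy (2.1), with the unknowns in any order, and let the partitioning have quality $K$. Define $\eta$, $B$, and $\lambda_\pm$ by (2.3), (3.3), and (3.10).*

1. *Every eigenvalue $\lambda$ of $B^{-1}A$ satisfies*
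$$\lambda_-\le|\lambda|\le\lambda_+,\qquad|\arg\lambda|\le\pi-\arcsin\frac1{\sqrt{2K}} .$$
2. *There is an integer $m$, depending only on $K$ and $\eta$, with*
$$m\le\exp\Big(C\sqrt K\,\big(1+\log\min(K,1/\eta)\big)\Big)\tag{3.13}$$
*for an absolute constant $C$, such that GMRES satisfies, for every initial error and all $j\ge0$,*
$$\|r_{1+jm}\|_*\le4K\,4^{-j}\|S_fe_0\|_A\le8K\,4^{-j}\|e_0\|_D .\tag{3.14}$$
3. *CGNR satisfies*
$$\|e_k\|_A\le4K\Big(\frac{\chi-1}{\chi+1}\Big)^k\|e_0\|_A,\qquad\chi=\frac{\lambda_+}{\lambda_-}\le\min\Big(1254K^3,\frac{4K^2}{\eta^2}\Big).$$

*Proof.* (1) The value $\lambda=1$ satisfies the bounds. Any other $\lambda$ is an eigenvalue of $F$, so Lemma 3.4(1) bounds its modulus. By Lemma 3.4(2), $|\lambda+t|\ge t/\sqrt{2K}$ for all $t>0$. If $|\arg\lambda|=\pi-\delta$ with $\delta<\pi/2$, take $t=|\lambda|/\cos\delta$. Then $|\lambda+t|=t\sin\delta$, whence $\sin\delta\ge1/\sqrt{2K}$.

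(2) We construct a real polynomial $q$ with $q(0)=1$ and $\|q(F)\|_A\le\frac14$. Lemma 3.4 gives $\|F\|_\sharp\le22K\sqrt{12K}\le77K^{3/2}$. Let $t_0=308K^{3/2}$. The polynomial $q_0(\xi)=-\xi/t_0$ satisfies $q_0(-t_0)=1$ and $\|q_0(F)\|_\sharp\le\frac14$. Moreover,
$$\int_4^{t_0}\|(F+t)^{-1}\|_\sharp\,dt\le I_1:=\log(77K^{3/2})+\sqrt{10K}.$$
Lemma A.1 yields $q_1$ of degree at most $2^{1+6I_1}$, with $q_1(-4)=1$ and $\|q_1(F)\|_\sharp\le\frac14$.

On $\mathcal V$ we have $K^{-1/2}\|v\|_A\le\|v\|_\sharp\le\sqrt{24K}\|v\|_A$. With $\ell=\lceil\log_4(20K)\rceil$, it follows that $\|q_1(F)^\ell\|_A\le5K4^{-\ell}\le\frac14$.

Next,
$$\int_0^4\|(F+t)^{-1}\|_A\,dt\le I_2:=\min\Big(1+\sqrt{2K}\log(456K^2),\ \sqrt{2K}\big(1+\log\tfrac4\eta\big)\Big).$$
For the first bound, split the integral at $1/(114K^2)$. Below this point the integrand is at most $114K^2$, by Lemma 3.4(1) and a Neumann series, and above it Lemma 3.4(2) applies. For the second bound, split at $\eta$ and use both estimates of Lemma 3.4(2).

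Lemma A.1, applied to $q_1^\ell$, now gives the required $q$. Its degree is at most $m=\lfloor\ell\,2^{2+6(I_1+I_2)}\rfloor$, which satisfies (3.13).

Compare GMRES with the residual polynomial $q(\xi)^j(1-\xi)$. By (3.3), (3.4), and Lemmas 3.1 and 3.2,
$$\|r_{1+jm}\|_*\le\|AS_b\,q(F)^j\,\Pi S_fe_0\|_*\le2\sqrt{2K}\,4^{-j}\|\Pi S_fe_0\|_A\le4K\,4^{-j}\|S_fe_0\|_A .$$
The last inequality in (3.14) follows from Lemma 3.2.

(3) By Lemma 3.4(1), the singular values of $A\Pi X^{-1}=AFA^{-1}$ on $(\ker P^T,\|\cdot\|_*)$ lie in $[\lambda_-,\lambda_+]$. The conjugate gradient bound therefore gives $\|r_k\|_*\le2\big(\frac{\chi-1}{\chi+1}\big)^k\|\tilde r\|_*$. Since $e_k\in\mathcal V$ for $k\ge1$, Lemma 3.1(3) completes the proof. ∎

The exclusion of the negative axis rests on a classical idea: the spectrum of a quotient of two operators is constrained by their numerical ranges [15]. Lemma 3.3 supplies the positivity that this idea needs, and also keeps the spectrum away from zero and infinity.

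The proofs use only $L,U\ge0$ and $L+U=D-A$. They therefore cover any pair of complementary splittings, such as $x$-line and $y$-line Jacobi for a five-point stencil.

### 3.4. A sharper bound for damped Jacobi smoothing

Condition (3.2) involves only the symmetric part of $A$. For Jacobi smoothing, the estimate $|v|^2\le K\|v\|_A^2$ is needed only on $\mathcal V$ to determine the rate, and there the nonsymmetry helps. For an aggregate $G$, set
$$s_G=\sum_{i\in G,\,j\notin G}w_{ij},\qquad f_G(v)=\sum_{i,j\in G}w_{ij}(v_i-v_j)+\sum_{i\in G}\rho_iv_i .$$
Let $K_*$ be the smallest number $\ge\frac12$ that can replace $K$ in (3.1) and (3.2) when $\mathcal E_G(v)$ is replaced by
$$\mathcal E_G(v)+\frac{f_G(v)^2}{2s_G}.\tag{3.15}$$
If $s_G=0$, omit the added term and require (3.2) only when $f_G(v)=0$. The measure $K_*$ is still local, and $K_*\le K$.

**Theorem 3.6.** *Let $A$ satisfy (2.1), let the partitioning have quality $K$, and let $T=(I-\omega D^{-1}A)\Pi$ with $\omega>0$. Every eigenvalue $\lambda\ne1$ of $I-T$ satisfies $\operatorname{Re}\lambda\ge\omega/K_*$. If $\omega<1$, then for all $k\ge0$,*
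$$\|T^{k+1}\|_A\le3\sqrt{2K}\,\Big(1-\frac{2\omega(1-\omega)}{K_*}\Big)^{k/2}.$$

*Proof.* Let $v\in\mathcal V$. The relation $\sum_{i\in G}(Av)_i=0$ reads $f_G(v)=-\sum_{i\in G,j\notin G}w_{ij}(v_i-v_j)$. Hence
$$f_G(v)^2\le s_G\sum_{i\in G,\,j\notin G}w_{ij}(v_i-v_j)^2 .$$
These terms of (2.2) occur in none of the forms $\mathcal E_G$, and each is used for one aggregate only. Summation gives $|v|^2\le K_*\|v\|_A^2$.

Let $Q$ be the $D$-orthogonal projector onto $\operatorname{range}(P)$. Then $|v|=\|(I-Q)v\|_D$ and $QD^{-1}Av=0$. An eigenvalue $\lambda\neq1$ satisfies $\omega\Pi D^{-1}Av=\lambda v$ for some nonzero $v$ in the complexification of $\mathcal V$. Multiplying by $v^HD(I-Q)$ gives $\omega v^HAv=\lambda|v|^2$, which proves the first claim.

For real $v\in\mathcal V$, Lemma 3.1(1) gives
$$|\Pi Tv|^2=|v|^2-2\omega\|v\|_A^2+\omega^2\|Av\|_*^2\le\Big(1-\frac{2\omega(1-\omega)}{K_*}\Big)|v|^2 .$$
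Also, $\|v\|_A^2\le|v|\,\|Av\|_*$ implies $\|v\|_A\le\sqrt2|v|$. Since $\|\cdot\|_A\le\sqrt2\|\cdot\|_D$, we have $\|Tv\|_A\le(1+2\omega)\|v\|_A$. Apply these bounds to $T^{k+1}e=T(\Pi T)^k\Pi e$, using $|\Pi e|=|e|\le\sqrt K\|e\|_A$. ∎

For $\omega=\frac12$ the rate is $(1-1/(2K_*))^{1/2}$, in place of $(1-1/(2K))^{1/2}$ in [10]. The passage from eigenvalues to norms is in the spirit of [11]. The new ingredient is the added term in (3.15).

For one-dimensional pure convection with aggregates of $N$ consecutive nodes, that term closes each path into a cycle. It replaces $K=(1-\cos\frac\pi N)^{-1}$ by $K_*=(1-\cos\frac{2\pi}N)^{-1}$. For $N=4$, the bound on the rate drops from $0.924$ to $0.707$.

## 4. Worst-case examples

We now show that the exponential dependence in (3.13) cannot be avoided.

**Theorem 4.1.** *Let $K\ge3600$ and $k\ge1$. There are a matrix satisfying (2.1) with $\eta\ge\frac12$, a partitioning into pairs of quality $K$, and an initial error $e_0\neq0$ with $\|e_0\|_D\le K\|r_0\|_*$, for which GMRES satisfies*
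$$\|r_k\|_*\ge\tfrac12\exp\big(-6k\,e^{-\sqrt K/60}\big)\|r_0\|_* .$$
*Consequently, if (3.14) holds with one $m$ for all problems of quality $K$ with $\eta\ge\frac12$, then $m\ge\frac15e^{\sqrt K/60}$.*

*Proof.* Put $s=2/\sqrt K\le\frac1{30}$, $\delta=30s$, and $\Lambda=\{\xi\pm i\delta:-1\le\xi\le1\}$. Let $J$ be the lower shift matrix of order $N$. For $c>0$, consider two chains with opposite flows,
$$A=\big((1+s^2)I-J\big)\ \oplus\ c\big((3+s^2)I-J-2J^T\big),$$
and aggregate the $j$th nodes of the two chains for each $j$. Then (2.1) holds, $\eta\ge\frac12$, and $a_{ii}\le\frac K2(\rho_i+\gamma_i)$ at every node. Thus the quality is $K$. Also $\|e\|_D^2\le K\|e\|_A^2$, so $\|e\|_D\le K\|Ae\|_*$ for all $e$.

*The symbol.* At frequency $\theta$, the symbols of $A$ and $X$ are $\operatorname{diag}(a_1,ca_2)$ and $\operatorname{diag}(a_1,cx_2)$, where
$$a_1=s^2+1-\cos\theta+i\sin\theta,\qquad a_2=s^2+3(1-\cos\theta)-i\sin\theta,\qquad x_2=a_2+\frac2{3+s^2}.$$
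The algebra of section 3.1 applies to these $2\times2$ symbols, with $P=(1,1)^T$. The space $\ker P^T$ is spanned by $r=(1,-1)^T$. Hence the symbol of $F$ is the scalar
$$\frac{r^TX^{-1}r}{r^TA^{-1}r}=\frac{\zeta+\mu}{\zeta+1},\qquad\zeta=\frac{ca_2}{a_1},\quad\mu=\frac{a_2}{x_2}.\tag{4.1}$$

We claim that (4.1) takes every value $\lambda\in\Lambda$. For $|\theta|\le s$ we have $|a_2|\le2s$ and $|x_2|\ge\frac12$, so $|\mu|\le4s$. It suffices to find $\theta$ in this range and $c>0$ with
$$ca_2/a_1=(\lambda-\mu)/(1-\lambda).\tag{4.2}$$
The argument of $a_2/a_1$ is continuous and odd in $\theta$. At $\theta=-s$ it is at least $\pi-4s^2/\sin s\ge\pi-5s$. On the other hand,
$$\big|\operatorname{Im}\big[(\lambda-\mu)(1-\bar\lambda)\big]\big|\ge30s-4\sqrt5\,s\ge21s,\qquad|\lambda-\mu|\,|1-\lambda|\le4 .$$
So the right-hand side of (4.2) is never real, and its argument is continuous with modulus below $\pi-5s$. The two arguments agree at some $\theta$ by the intermediate value theorem, and $c$ is then chosen to match the moduli. This proves the claim. Since $\lambda\ne1$, it is also an eigenvalue of the symbol of $AB^{-1}$.

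*Finite matrices.* The matrices $A$, $D-L$, $D-U$, and $P^TAP$ are banded block Toeplitz after interleaving the chains. Their inverses are bounded independently of $N$, because their symmetric parts are uniformly positive definite. Each of them, and hence each inverse, acts on a normalized plane wave as its symbol does, up to $O(N^{-1/2})$. For every $\lambda\in\Lambda$ we thus obtain complex vectors $w_N$ with
$$\|w_N\|_*=1,\qquad\|(AB^{-1})^jw_N-\lambda^jw_N\|_*\to0\quad(N\to\infty)\tag{4.3}$$
for each fixed $j$.

*The initial residual.* We argue as in the worst-case analysis of GMRES for normal matrices [2, 3]. Let $p_*$ minimize $\max_\Lambda|p|$ among complex polynomials of degree at most $k$ with $p(0)=1$, and call the minimum $M$. By Lemma A.2, $M\ge\exp(-6ke^{-1/\delta})$.

The characterization of best uniform approximation [13] provides finitely many points $\lambda_i\in\Lambda$ with $|p_*(\lambda_i)|=M$, and weights $\pi_i>0$ summing to one, such that $\sum_i\pi_i\overline{p_*(\lambda_i)}g(\lambda_i)=0$ whenever $\deg g\le k$ and $g(0)=0$. Hence $\sum_i\pi_i|p(\lambda_i)|^2\ge M^2$ for all admissible $p$. In particular, there are at least $k+1$ distinct points.

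For each $\lambda_i$, take two copies of the corresponding problem, with initial residuals $\sqrt{\pi_i}\operatorname{Re}w_N$ and $\sqrt{\pi_i}\operatorname{Im}w_N$. Form the direct sum of all these problems. Then $\|r_0\|_*=1$, and by (4.3),
$$\|p(AB^{-1})r_0\|_*^2\ \to\ \sum_i\pi_i|p(\lambda_i)|^2$$
as quadratic forms on real polynomials of degree at most $k$. The limit is positive definite, so the minima subject to $p(0)=1$ converge. For large $N$ this gives $\|r_k\|_*\ge M/2$.

For the last assertion, take $k=1+jm$, compare with (3.14), and let $j\to\infty$. This yields $6me^{-\sqrt K/60}\ge\log4$. ∎

By (4.3) with $\lambda=\pm1+i\delta$, for every real $\alpha$ and every $k$, the supremum of $\|(I-\alpha AB^{-1})^k\|_*$ over these problems is at least $(1+|\alpha|)^k$. Damping therefore cannot replace Krylov acceleration. The aggregates in the example satisfy the hypotheses of [10, Theorem 3.4], but they are not those that the algorithm of [10] would select. Better bounds may hold for the output of that algorithm.

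Two smaller examples explain the other assumptions.

**The global approximation property is not enough.** Let $n=4$, $D=dI$ with $d>1$, and $w_{31}=w_{42}=w_{23}=w_{14}=1$, all other weights being zero. Take the aggregates $\{1\}$, $\{2\}$, $\{3,4\}$. Then $|v|^2=\frac d2(v_3-v_4)^2\le d\|v\|_A^2$. The space $\ker P^T$ is spanned by $r=(0,0,1,-1)^T$. Direct computation gives $r^TX^{-1}r=2(d^{-1}-d^{-3})$, and Lemma 3.1(1) gives $r^TA^{-1}r\ge d^{-1}$. The eigenvalue of $F$ thus lies in $(0,2(1-d^{-2})]$. It tends to zero as $d\to1$, although the constant in Lemma 3.1(2) stays bounded.

**The direction of the sweep must be reversed.** Let $A=I-J^T$ have order $2N$, and aggregate consecutive pairs, which gives quality $1$. Then $\mathcal V$ consists of the vectors that vanish at odd indices. If both sweeps are forward, $F$ becomes $I-(J^T)^2$. This operator maps the indicator vector of the even indices to the last unit vector, so $\|F^{-1}\|_A\ge\sqrt N$.

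## 5. Conclusions

For matrices satisfying (2.1), the local quality conditions of [10] control the two-grid method with forward and backward Gauss–Seidel smoothing, for every ordering and including nonnormality effects. In the worst case, GMRES needs $\exp(K^{1/2+o(1)})$ iterations per digit, whereas the bound for normal equations is polynomial in $K$. We have not determined whether the factor $\log K$ in (3.13) is needed when $\eta$ is small. The recursive multilevel cycle is not covered by this analysis.

## Appendix A

The first lemma adapts Newton's iteration for matrix inversion along a path of shifts [12]. We count polynomial degrees in place of matrix products.

**Lemma A.1.** *Let $F$ act on a finite-dimensional real normed space, with $F+t$ invertible for $t_1\le t\le t_0$. Put $I=\int_{t_1}^{t_0}\|(F+t)^{-1}\|\,dt$. Let $q$ be a real polynomial with $q(-t_0)=1$ and $\|q(F)\|\le\frac14$. Then there is a real polynomial $\tilde q$ with $\tilde q(-t_1)=1$, $\|\tilde q(F)\|\le\frac14$, and $\deg\tilde q\le2^{1+6I}\deg q$.*

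*Proof.* Let $R(t)=\|(F+t)^{-1}\|$. Suppose that $q(-t)=1$ and $\|q(F)\|\le\frac14$, and write $q(\xi)=1-(\xi+t)y(\xi)$. Then $\|y(F)\|\le\frac54R(t)$. Put $t'=\max\big(t_1,\,t-\frac1{5R(t)}\big)$ and
$$\hat q(\xi)=\big(1-(\xi+t')y(\xi)\big)^2=\big(q(\xi)+(t-t')y(\xi)\big)^2 .$$
We have $\hat q(-t')=1$, $\|\hat q(F)\|\le(\frac14+\frac14)^2=\frac14$, and $\deg\hat q\le2\deg q$.

The resolvent identity gives $R\ge\frac56R(t)$ on $[t',t]$. Each step of full length therefore contributes at least $\frac16$ to $I$, and $t_1$ is reached in at most $1+6I$ steps. ∎

**Lemma A.2.** *Let $0<\delta\le1$ and $\Lambda=\{\xi\pm i\delta:-1\le\xi\le1\}$. If $\deg p\le k$ and $p(0)=1$, then $M:=\max_\Lambda|p|\ge\exp(-6ke^{-1/\delta})$.*

*Proof.* Bernstein's inequality states that a polynomial of degree at most $k$, bounded by $M$ on $[-1,1]$, is bounded by $M\big(|w|+\sqrt{|w|^2+1}\big)^k$ at any $w\in\mathbb C$. Applied to the nearer segment of $\Lambda$, it gives $|p|\le M(\sqrt2+\sqrt3)^k\le Me^{3k/2}$ on the vertical sides of the rectangle $[-1,1]\times[-\delta,\delta]$.

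The harmonic function
$$h(x,y)=\frac{2\cosh(x/\delta)\cos(y/\delta)}{\cosh(1/\delta)}$$
is nonnegative on this rectangle and at least one on its vertical sides. Hence $\log|p|\le\log M+\frac32kh$ on the boundary. Since $\log|p|$ is subharmonic, the same holds at the origin, where $h\le4e^{-1/\delta}$. ∎
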